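\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\sC}{\mathsf C}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\rmd}{\,\mathrm d}
\allowdisplaybreaks

\title{Diffusion Models under Moment Constraints:\\ Minimax Score Estimation and Sampling in Any Dimension}
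\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax rates for score estimation are usually derived one tail condition at a time, for Gaussian noise and in fixed dimension. We give one characterization for every class of targets defined by a coercive moment constraint, in every dimension $d$, and for every noising kernel satisfying a mild regularity condition. The minimax risk equals the worst-case \emph{memorization gap}: the amount by which the training loss of the empirical score falls below the optimal population loss. The equality holds up to a factor $1\pm\eps$, a change of the sample size $n$ by a factor $O(\eps^{-2}\log n)$, a relative change $\eps$ of the moment bound, and an additive term, which is $\widetilde O(d/(\eps tn))$ for Gaussian noise of variance $t$. For Gaussian noise and bounded second moments, the minimax Kullback--Leibler error of sampling from the noised target is given in the same sense by a channel resolvability divergence, and a reverse diffusion attains it.

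We then compute the Gaussian risk for heavy tails. When $d\ge\log n$ and $\sqrt t$ equals the scale of the norm of the data, a moment bound of order $a\ge2$ gives normalized risk of order $(\log n)^{1-a/2}$, and stretched exponential tails with exponent below $2$ admit no polynomial rate. When $\log n/d$ has a positive limit, we find the exact asymptotic risk under an arbitrary bound on the tail of the norm. Finally, noise that grows with the norm of the data has a score that can be learned at a nearly parametric rate at large noise levels, under a moment of any order.
\end{abstract}

\section{Introduction}

A score-based diffusion model \cite{song} learns the score of noised data by regression \cite{vincent} and generates samples by reversing the noising process. The accuracy of the samples is controlled by the accuracy of the score \cite{chen}. It is therefore natural to ask how well the score can be learned from $n$ observations.

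For light-tailed targets in fixed dimension, the answer is well understood \cite{oko,zhang,wibisono,dou}. Yu and Yu \cite{yuyu} studied heavy tails and described a dichotomy. At a fixed noise level, a kernel estimator has risk $1/n$ up to logarithms under every stretched exponential tail. Under a polynomial tail of order $a$ (their $\gamma+1$), the rate slows to $n^{-a/(a+d)}$. They proposed heavy-tailed noise and data-dependent noise as possible remedies, and left the minimax theory of such forward processes open.

These results have two limitations. Each pair of a tail condition and a noise model needs its own estimator and its own lower bound. Also, the bounds hide factors that are at least exponential in $d$. They are uninformative once $d\ge\log n$, which is the situation in most applications. This leads to two questions.
\begin{center}
\textit{1) Is there one quantity that determines the minimax risk, whatever the moment condition, the noise and the dimension?}
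\end{center}
\begin{center}
\textit{2) How much do heavy tails cost when the dimension is not fixed?}
\end{center}

Let $V(P)$ be the smallest denoising score matching loss under the law $P$, and let $\hat P_m$ be the empirical measure of $m$ draws from $P$. Then $V(\hat P_m)$ is the training loss of the empirical score, which memorizes the sample. We call
\[
\Delta_m(P)=V(P)-\E V(\hat P_m)
\]
the \emph{memorization gap}. Our contributions are as follows.
\begin{itemize}
\item Over any coercive moment class and for any regular noising kernel, the minimax risk lies between $(1-\eps)\sup_P\Delta_N(P)$ and $(1+\eps)\sup_P\Delta_m(P)$, where $N\asymp n/\eps$ and $m\asymp\eps^2n/\log n$. This holds up to explicit remainders and an $\eps$-change of the moment bound (Theorems~\ref{thm:upper} and~\ref{thm:lower}). All constants are universal. Student-$t$ and stable noise are covered.
\item For Gaussian noise and bounded second moments, we characterize the minimax KL error of sampling from the noised target in the same sense (Theorem~\ref{thm:sampling}). It is given by the excess of the information density over $\log n$ (Corollary~\ref{cor:spectrum}).
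\item For Gaussian noise and moments of order $a\ge2$, one formula gives the risk in all dimensions, at noise levels up to the scale of the data. It is sharp up to constants when $d\ge\log n$, and up to a factor $\log n$ otherwise (Theorem~\ref{thm:poly}). For $d\ge\log n$, the boundary for polynomial rates is the sub-Gaussian tail (Theorem~\ref{thm:exp}). When $\log n/d$ has a positive limit we obtain exact constants (Theorem~\ref{thm:exact}).
\item At large noise levels, norm-dependent noise has a score that is learnable at a nearly parametric rate under a moment of any order (Proposition~\ref{prop:remedy}).
\end{itemize}
The first result says that the test error of the \emph{best} estimator matches the training optimism of the \emph{memorizing} one. It does not say that memorizing is optimal. The empirical score can have infinite risk on a class whose gap tends to zero.

\subsection{More Related Work}

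\textbf{Sharp rates for scores.} Liu \cite{liu} determines the minimax score risk under a broad family of tail constraints when the observations are themselves noisy. The constants there depend on $d$. Luo et al.\ \cite{luo} obtain sharp time-averaged rates from clean samples on a ball, also in fixed dimension. Lower bounds for the scores of mixtures that exploit unobserved components appear in \cite{easier}. Heavy-tailed and Gaussian noise are compared through upper bounds in \cite{cherkaoui}.

\medskip\noindent\textbf{Memorization and resolvability.} Biroli et al.\ \cite{biroli} locate the noise level at which the empirical score collapses onto the training set when $\log n\asymp d$. The divergence between a smoothed empirical measure and its mean is the subject of channel resolvability \cite{hanverdu,hou} and of \cite{goldfeld}. We show that such quantities govern the best possible estimator. Feldman \cite{feldman} connects long tails with memorization in classification.

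\medskip\noindent\textbf{Jensen gaps.} In regular parametric models, the symmetry between training optimism and test error goes back to Akaike \cite{akaike}. Abernethy et al.\ \cite{abernethy} express minimax online regret as a Jensen gap, with a supremum over dependent processes. Shalev-Shwartz et al.\ \cite{ssss} show that learnability forces the minimal training loss to be consistent. The main new step here is in the opposite direction: for denoising over convex classes, the gap under \emph{independent} sampling bounds the minimax risk, with leading constant one.

\medskip\noindent\textbf{Notation.} We write $P(f)=\int f\rmd P$. The density of $\mathcal N(0,tI)$ is $\varphi_t$, $Z$ is a standard Gaussian vector, and $H$ is differential entropy. The constants $c,C$ are universal unless they carry a subscript, and $\widetilde O$ hides logarithms. Throughout, $n\ge3$.

\section{Preliminaries}

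\subsection{Score-Based Diffusion Models}
Let $X\sim P$ on $\R^d$. Under the Brownian forward process, the noised point $X+\sqrt tZ$ has density $p_t=P*\varphi_t$. Given an estimate $\hat s_t$ of $\nabla\log p_t$, the sampler runs
\begin{equation}\label{eq:sde}
\mathrm d\hat Y_u=\hat s_{T-u}(\hat Y_u)\rmd u+\mathrm dW_u,\qquad \hat Y_0\sim\mathcal N(0,TI_d),
\end{equation}
up to time $T-t_0$. Call the output law $\hat p$. Suppose that $\hat s$ is measurable with at most linear growth, uniformly over $t\in[t_0,T]$. Then Girsanov's theorem gives the standard bound (see \cite{chen})
\begin{equation}\label{eq:girsanov}
\KL(p_{t_0}\|\hat p)\le\frac{\E\|X\|^2}{2T}+\frac12\int_{t_0}^T\|\hat s_t-\nabla\log p_t\|_{L^2(p_t)}^2\rmd t .
\end{equation}

\subsection{Modeling Setting and Regularity Conditions}
We allow a general noising kernel. Given $X=x$, the observation $Y$ has density $k(y|x)$ on a Borel subset of a Euclidean space. A vector-valued regression target $h(x,y)$ is fixed, and
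\[
s_P(y)=\E[h(X,Y)\mid Y=y],\qquad V(P)=\E\|h(X,Y)-s_P(Y)\|^2 .
\]
For the kernels listed below we take $h=\nabla_y\log k$, so that $s_P$ is the score of $Y$.

\begin{assumption}[Regular Noising]\label{asm:noise}
The functions $k>0$ and $h$ are jointly measurable and continuous in $x$. Moreover,
\[
\tau(B):=\sup_x\int\|h(x,y)\|^2\one\{\|h(x,y)\|>B\}\,k(y|x)\rmd y\longrightarrow0\qquad(B\to\infty).
\]
\end{assumption}

Additive Student-$t$ noise and isotropic non-Gaussian stable noise have bounded $h$. Gaussian noise with a continuous state-dependent variance bounded away from zero also qualifies. For Gaussian noise of variance $t$ we have $h=(x-y)/t$, and the identity $\E[\|Z\|^2e^{\|Z\|^2/4}]=2d\,2^{d/2}$ gives
\begin{equation}\label{eq:B}
\tau(B)\le\frac1{tn^2}\qquad\text{for }B^2=\frac{8(d+\log n)}t .
\end{equation}

\begin{assumption}[Coercive Moment Class]\label{asm:class}
The function $\Psi:\R^d\to[0,\infty]$ has compact sublevel sets and vanishes at some point $x_0$. For $M>0$ we set $\cC_M=\{P:P(\Psi)\le M\}$.
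\end{assumption}

Examples include power moments, exponential moments, $\sum_j|x_j|^q$ for any $q>0$, and support in a given compact set. Each class $\cC_M$ is convex and weakly compact.

\subsection{Minimax Risks and the Memorization Gap}
An estimator $\hat s$ is built from an i.i.d.\ sample $\cD=(X_1,\dots,X_n)$ from $P$. With $Y$ a fresh noised point, define
\[
R(\hat s,P)=\E\|\hat s(Y)-s_P(Y)\|^2,\qquad \cR_n(\cC)=\inf_{\hat s}\sup_{P\in\cC}R(\hat s,P),\qquad \Delta_m(\cC)=\sup_{P\in\cC}\Delta_m(P).
\]
The functional $V$ is concave, so $\Delta_m(P)\ge0$. The gap involves no optimization over estimators, and for a given $P$ it can be evaluated by simulation.

For Gaussian noise and a stopping level $t_0>0$, the corresponding quantities for sampling are
\[
\cK_n(\cC)=\inf_{\hat p}\sup_{P\in\cC}\E\,\KL(p_{t_0}\|\hat p),\qquad
\cI_m(P)=\E\,\KL(\hat P_m*\varphi_{t_0}\|p_{t_0}),\qquad \cI_m(\cC)=\sup_{P\in\cC}\cI_m(P).
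\]
The infimum is over all distribution estimators, whether or not they are diffusions. The divergence $\cI_m(P)$ is the mutual information between the training set and one output of the memorizing sampler.

\section{Main Results: Minimax Characterization}

Fix $\eps\in(0,1)$ and set
\begin{equation}\label{eq:mN}
m=\Big\lfloor\frac{c_0\eps^2n}{\log n}\Big\rfloor,\qquad N=\Big\lceil\frac{4n}\eps\Big\rceil,
\end{equation}
where $c_0>0$ is a small universal constant. In this section we assume $m\ge2$.

\subsection{Score Estimation}
The upper bound requires only convexity and compactness of the class.

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{asm:noise} holds, and let $\cC$ be a convex, weakly compact class of laws on $\R^d$. For every $B>0$,
\[
\cR_n(\cC)\le(1+\eps)\,\Delta_m(\cC)+C\Big(\frac{B^2}{n^2}+\frac{\tau(B)}\eps\Big).
\]
The bound remains true if the infimum defining $\cR_n$ is restricted to bounded continuous estimators.
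\end{theorem}

For moment classes there is a matching lower bound.

\begin{theorem}\label{thm:lower}
Suppose Assumptions~\ref{asm:noise} and~\ref{asm:class} hold. For every $B>0$,
\[
\cR_n(\cC_{(1+\eps)M})\ge(1-\eps)\,\Delta_N(\cC_M)-C\Big(\frac{B^2\log n}{\eps n}+\frac{\tau(B)}\eps\Big).
\]
If $\cC$ consists of all laws on a given compact set, then $\cR_n(\cC)\ge(1-\eps)\Delta_N(\cC)$ with no remainder.
\end{theorem}

For Gaussian noise, \eqref{eq:B} makes the two remainders $\widetilde O(d/(\eps tn^2))$ and $\widetilde O(d/(\eps tn))$. Where the gap decays polynomially in $n$ and dominates these terms, the theorems identify the rate up to logarithms. Where it also varies slowly in $n$ and $M$, they identify the leading constant. The hardest targets are finite populations, that is, uniform laws on $N$ independent draws from a worst-case $P$.

\subsection{Sampling}
We now take Gaussian noise and assume that $\mu_2=\sup_{P\in\cC_{2M}}\E\|X\|^2$ is finite. Set
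\[
T=2t_0+n^2\mu_2,\qquad \eta_n=\frac{(d+\log n)\log(T/t_0)\log n}{\eps n}.
\]

\begin{theorem}\label{thm:sampling}
Suppose Assumption~\ref{asm:class} holds and $\mu_2<\infty$. There is a score estimator for which the output $\hat p$ of \eqref{eq:sde} satisfies
\[
\sup_{P\in\cC_M}\E\,\KL(p_{t_0}\|\hat p)\le(1+\eps)\,\cI_m(\cC_M)+C\eta_n/n .
\]
Conversely, $\cK_n(\cC_{(1+\eps)M})\ge(1-\eps)\,\cI_N(\cC_M)-C\eta_n$.
\end{theorem}

In high dimension the KL error is typically large, and the change of sample size becomes a small additive term. For $Y=X+\sqrt{t_0}Z$, define the information density $\imath_P=\log\big(\varphi_{t_0}(Y-X)/p_{t_0}(Y)\big)$ and put
\[
\mathcal J_n(\cC)=\sup_{P\in\cC}\E\,(\imath_P-\log n)_+ .
\]

\begin{corollary}\label{cor:spectrum}
Under the assumptions of Theorem~\ref{thm:sampling},
\begin{align*}
\cK_n(\cC_M)&\le(1+\eps)\,\mathcal J_n(\cC_M)+C\log(2\eps^{-1}\log n)+C\eta_n,\\
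\cK_n(\cC_{(1+\eps)M})&\ge(1-\eps)\,\mathcal J_n(\cC_M)-C\log(2\eps^{-1})-C\eta_n .
\end{align*}
\end{corollary}

Thus $n$ observations pay for $\log n$ nats of the information that a noised point carries about its source. The rest is the minimax sampling error.

\section{Main Results: Heavy Tails in High Dimension}\label{sec:tails}

The noise in this section is Gaussian with variance $t$, except in Section~\ref{sec:remedy}, and $\cK_n$ is taken at $t_0=t$. The lower bounds again use finite populations. The upper bounds use an explicit truncated kernel estimator rather than Theorem~\ref{thm:upper}, which avoids the change of sample size. The rates are governed by the capacity of the Gaussian channel,
\[
\sC_t(r)=\frac d2\log\Big(1+\frac{r^2}{dt}\Big).
\]

\subsection{Polynomial Decay}
Let $\cP_a(\sigma)=\{P:\E\|X\|^a\le\sigma^a\}$. Here $\sigma$ is the scale of the norm, so standardized data have $\sigma\asymp\sqrt d$. Define
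\[
r_n=\min\big\{r\ge\sigma:\ e^{\sC_t(r)}\ge n(\sigma/r)^a\big\},\qquad
\psi_n=\frac{\min\{r_n^2,dt\}}{t^2}\Big(\frac\sigma{r_n}\Big)^a .
\]
At radius $r_n$, the number of distinguishable locations overtakes the number of observations.

\begin{theorem}\label{thm:poly}
Let $a\ge2$ and $0<t\le\sigma^2$.
\begin{enumerate}
\item[(i)] For all $d$ and $n$, we have $c_a\psi_n\le\cR_n(\cP_a(\sigma))\le C_a\big(1+\frac{\log n}d\big)\psi_n$.
\item[(ii)] If $d\ge\log n$ and $t\ge\sigma^2/\log n$, then, with constants depending only on $a$,
\[
t\,\cR_n(\cP_a(\sigma))\asymp\cK_n(\cP_a(\sigma))\asymp(\sigma^2/t)^{a/2}(\log n)^{1-a/2}.
\]
\end{enumerate}
The lower bounds on $\cR_n$ remain true for smooth targets of the form $Q*\varphi_\delta$, where $\delta=\min\{t,c_a\sigma^2/d\}$.
\end{theorem}

For fixed $d$, $\sigma=1$ and $nt^{d/2}\ge1$, we get $\psi_n\asymp t^{-1}(nt^{d/2})^{-a/(a+d)}$. This is the rate of \cite{yuyu}. Part (ii) describes a different regime. Even at $t=\sigma^2$, and for any finite $a>2$, reaching $t\cR_n\le\zeta$ requires $\log n\ge c_a\min\{d,\zeta^{-2/(a-2)}\}$.

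\subsection{Exponential Decay}
Let $\mathcal E_\gamma(\sigma)=\{P:\E\exp((\|X\|/\sigma)^\gamma)\le2\}$ for $\gamma>0$.

\begin{theorem}\label{thm:exp}
Let $t=\sigma^2$, $d\ge\log n$ and $n\ge n_0(\gamma)$. If $\gamma\ge2$, then $t\cR_n(\mathcal E_\gamma(\sigma))\le n^{-c}$. If $\gamma<2$, then
\[
\exp\big(-C_\gamma(\log n)^{\gamma/2}\big)\le t\,\cR_n(\mathcal E_\gamma(\sigma))\le\exp\big(-c_\gamma(\log n)^{\gamma/2}\big).
\]
\end{theorem}

The robustness of Gaussian diffusion to all stretched exponential tails is therefore a fixed-dimensional phenomenon. In high dimension, a polynomial rate requires $\gamma\ge2$.

\subsection{Exact Constants}
Given a random variable $U\ge0$, let
\[
\mathcal T_d(U)=\big\{P:\ P(\|X\|^2>du)\le\PP(U>u)\ \text{ for all }u\ge0\big\}.
\]

\begin{theorem}\label{thm:exact}
Fix $t>0$, and let $d\to\infty$ with $\log n/d\to\alpha\in(0,\infty)$. Put $u_*=t(e^{2\alpha}-1)$ and assume $\PP(U=u_*)=0$. Then
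\[
\frac td\,\cR_n(\mathcal T_d(U))\longrightarrow\E\Big[\frac U{U+t}\one\{U>u_*\}\Big].
\]
If also $\E U<\infty$, then
\[
\frac1d\,\cK_n(\mathcal T_d(U))\longrightarrow\E\Big(\frac12\log\Big(1+\frac Ut\Big)-\alpha\Big)_+ .
\]
\end{theorem}

For $U\equiv1$, the risk jumps at $t=1/(e^{2\alpha}-1)$. After a change of time, this is the collapse time found in \cite{biroli} for the empirical score of Gaussian data. Here it is a barrier for every estimator. If $U$ is unbounded, the limit is positive for every $\alpha$ and $t$.

\subsection{A Remedy: Norm-Dependent Noise}\label{sec:remedy}

\begin{proposition}\label{prop:remedy}
Let $Y=X+\sqrt{t(1+\|X\|^2/\sigma^2)}\,Z$ and $h=\nabla_y\log k$. For all $a,t>0$ and all $d$,
\[
t\,\cR_n(\cP_a(\sigma))\le C_a\,e^{10\sigma^2/t}\,\frac{\sqrt d\,(d+\log n)\log n}{n}.
\]
\end{proposition}

At $t=\sigma^2$ the bound is $\widetilde O(d^{3/2}/n)$, in contrast with $(\log n)^{1-a/2}$ in Theorem~\ref{thm:poly}(ii). The function being estimated has changed: this noise resolves extreme observations only to relative precision.

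\section{Proof Sketch}

\subsection{The Upper Bound (Theorem~\ref{thm:upper})}
By minimax duality, it is enough to bound the Bayes risk of an arbitrary prior on $\cC$. Let $Q$ be the unknown law and $\bar P$ its posterior mean. By convexity, $\bar P\in\cC$. We show that the Bayes risk is essentially at most $\E\Delta_m(\bar P)$.

Fix $y$ and write $g=k(y|\cdot)$. We cap the likelihood softly, replacing $g$ by $w=(1-e^{-\lambda g})/\lambda$. The level $\lambda$ is chosen so that $m$ draws from $\bar P$ rarely reach the cap. The Bayes risk then splits into two parts.

The first part is the loss removed by capping. It comes from points that are too rare to be sampled, and an exact Laplace transform identity bounds it by the gap of $\bar P$. The second part is the Bayes risk of the capped problem. There the weights are bounded, so two independent posterior draws of $Q$ nearly agree, since both match a majority of the data blocks. This makes the second part at most $\eps$ times the first.

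The main difficulty is that both $\lambda$ and the centering depend on the data. We use an event that is uniform over centerings, and we sum its failure probability over dyadic values of $\lambda$. The Laplace variable is familiar from normalized random measures \cite{jlp}, and the blocks come from the median-of-means method \cite{ny}.

\subsection{The Lower Bound (Theorem~\ref{thm:lower})}
Take $Q=\hat P_N$. With no data, the Bayes risk is exactly $\Delta_N(P)$. A sample of size $n$ reveals at most $n$ of the $N$ atoms. Another Laplace transform shows that this removes at most the fraction $n/N$ of the gap.

\section{Discussion}

Under moment constraints, finding the minimax score risk reduces to evaluating the memorization gap of a known distribution. For heavy tails in high dimension, the answer is set by the capacity of the noising channel.

Several limitations remain. We do not know whether the factor $\log n$ in \eqref{eq:mN} is necessary. The estimator in Theorem~\ref{thm:upper} comes from duality, and we give no algorithm for it. Theorem~\ref{thm:lower} relies on the class being nearly closed under resampling, so it does not apply to smoothness classes at small noise. Finally, our sampling results concern the noised target $p_{t_0}$. They do not address the total variation question for unsmoothed Sobolev densities posed in \cite{yuyu}.

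\begin{thebibliography}{99}\small
\bibitem{abernethy} J. Abernethy, A. Agarwal, P. Bartlett, A. Rakhlin. A stochastic view of optimal regret through minimax duality. COLT, 2009.
\bibitem{akaike} H. Akaike. Information theory and an extension of the maximum likelihood principle. 2nd Int. Symp. Information Theory, 1973.
\bibitem{biroli} G. Biroli, T. Bonnaire, V. de Bortoli, M. M\'ezard. Dynamical regimes of diffusion models. Nature Communications, 2024.
\bibitem{chen} S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. ICLR, 2023.
\bibitem{cherkaoui} H. Cherkaoui, H. Halconruy, A. Ocello. Do heavy tails help diffusion? arXiv:2605.13175, 2026.
\bibitem{cover} T. Cover, J. Thomas. \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{dou} Z. Dou, S. Kotekal, Z. Xu, H. Zhou. From optimal score matching to optimal sampling. Preprint, 2024.
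\bibitem{fan} K. Fan. Minimax theorems. Proc. Natl. Acad. Sci. USA, 1953.
\bibitem{feldman} V. Feldman. Does learning require memorization? A short tale about a long tail. STOC, 2020.
\bibitem{goldfeld} Z. Goldfeld, K. Greenewald, J. Niles-Weed, Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. IEEE Trans. Inf. Theory, 2020.
\bibitem{hanverdu} T. S. Han, S. Verd\'u. Approximation theory of output statistics. IEEE Trans. Inf. Theory, 1993.
\bibitem{hou} J. Hou, G. Kramer. Informational divergence approximations to product distributions. Canadian Workshop on Information Theory, 2013.
\bibitem{jlp} L. James, A. Lijoi, I. Pr\"unster. Posterior analysis for normalized random measures with independent increments. Scand. J. Statist., 2009.
\bibitem{easier} \emph{Learning a distribution can be exponentially easier than learning its score}. arXiv:2612.27425, 2026.
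\bibitem{liu} J. Liu. Sharp minimax rates for estimating Gaussian mixture scores under tail constraints. arXiv:2612.20249, 2026.
\bibitem{luo} W. Luo, N. Chada, S. Zhang, L. Yu. Robustness of diffusion models under distribution shift. arXiv:2609.27546, 2026.
\bibitem{ny} A. Nemirovsky, D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{oko} K. Oko, S. Akiyama, T. Suzuki. Diffusion models are minimax optimal distribution estimators. ICML, 2023.
\bibitem{ssss} S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. JMLR, 2010.
\bibitem{song} Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.
\bibitem{vincent} P. Vincent. A connection between score matching and denoising autoencoders. Neural Computation, 2011.
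\bibitem{wibisono} A. Wibisono, Y. Wu, K. Y. Yang. Optimal score estimation via empirical Bayes smoothing. COLT, 2024.
\bibitem{yuyu} Y. Yu, L. Yu. Diffusion models with heavy-tailed targets: score estimation and sampling guarantees. arXiv:2601.06715, 2026.
\bibitem{zhang} K. Zhang, H. Yin, F. Liang, J. Liu. Minimax optimality of score-based diffusion models: beyond the density lower bound assumptions. ICML, 2024.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Basic Identities}

When $y$ is fixed, we write $g(x)=k(y|x)$ and $h(x)=h(x,y)$. For a weight $w\ge0$ and a finite measure $P$, put
\[
V_w(P)=\min_cP(w\|h-c\|^2).
\]
This is nondecreasing in $w$, and it is homogeneous and superadditive in $P$. We have $V(P)=\int V_g(P)\rmd y$, and for every vector $c$,
\begin{align}
P(w\|h-c\|^2)&=V_w(P)+\frac{\|P(w(h-c))\|^2}{P(w)},\label{eq:pyth}\\
2P(w)V_w(P)&=\iint w(x)w(x')\|h(x)-h(x')\|^2\rmd P(x)\rmd P(x').\label{eq:pairs}
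\end{align}
Write $\Delta_m(P;y)=V_g(P)-\E V_g(\hat P_m)$. All the integrals involved are finite for almost every $y$.

Let $Q\sim\Pi$ be a random law, let $\cD$ be an i.i.d.\ sample from $Q$, and put $\bar P=\E[Q\mid\cD]$. The Bayes estimator is $s_{\bar P}$, and the Bayes risk is
\begin{equation}\label{eq:bayes}
\cB(\Pi)=\E\big\|\E[h\mid Q,\cD,Y]-\E[h\mid\cD,Y]\big\|^2=\E V(\bar P)-\E V(Q).
\end{equation}
The gap $\Delta_m(P)$ is the special case with $Q=\hat P_m$ and no data.

By \eqref{eq:bayes}, both $\cB(\Pi)$ and $\Delta_m(P)$ are squared norms of an orthogonal projection of $h$. Replacing $h$ by $h^B=h\one\{\|h\|\le B\}$ therefore changes their square roots by at most $\sqrt{\tau(B)}$. If $F$ and $F'$ are the two values, in either order, then for $\eta\in(0,1)$,
\begin{equation}\label{eq:trunc}
(1-\eta)F'-\tau(B)/\eta\le F\le(1+\eta)F'+2\tau(B)/\eta .
\end{equation}

\begin{lemma}\label{lem:laplace}
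Fix $y$ and an integer $m\ge2$. Let $\phi(\lambda)=P(e^{-\lambda g})$ and $w_\lambda=(1-e^{-\lambda g})/\lambda$. For every $\lambda>0$,
\begin{align}
\Delta_m(P;y)&\ge\phi(\lambda)^{m-1}\big(V_g(P)-V_{w_\lambda}(P)\big),\label{eq:gaplower}\\
\E V_g(\hat P_m)&\le P\big(g\|h\|^2\min\{1,mP(g)/g\}\big).\label{eq:decode}
\end{align}
\end{lemma}

\begin{proof}
Let $g_i,h_i$ be the values at the $m$ sample points. By \eqref{eq:pairs},
\[
V_g(\hat P_m)=\frac1m\,\frac{\sum_{i<j}g_ig_j\|h_i-h_j\|^2}{\sum_ig_i}.
\]
Write $1/\sum_ig_i=\int_0^\infty e^{-\lambda\sum_ig_i}\rmd\lambda$, take expectations, and use \eqref{eq:pairs} again:
\[
\E V_g(\hat P_m)=\int_0^\infty V_{ge^{-\lambda g}}(P)\,(m-1)P(ge^{-\lambda g})\phi(\lambda)^{m-2}\rmd\lambda=\E\,V_{ge^{-Sg}}(P).
\]
Here $S$ is a random variable with $\PP(S>\lambda)=\phi(\lambda)^{m-1}$.

We always have $ge^{-Sg}\le g$, and on $\{S>\lambda\}$ we have $ge^{-Sg}\le w_\lambda$. This proves \eqref{eq:gaplower}. By Jensen's inequality $\phi(\lambda)\ge e^{-\lambda P(g)}$, so $S$ stochastically dominates an exponential variable with rate $mP(g)$. Hence $\E e^{-Sg}\le mP(g)/(g+mP(g))$. Taking $c=0$ in the definition of $V_w$ proves \eqref{eq:decode}.
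\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

The theorem rests on the following bound, which holds for every prior and needs no continuity.

\begin{proposition}\label{prop:bayes}
Suppose $\|h\|\le B$. Let $\eta\in(0,1)$, $J=\lceil40\log n\rceil$, $b=\lfloor n/J\rfloor$ and $2\le m\le\eta^2b/1024$. For every prior $\Pi$,
\[
\cB(\Pi)\le\frac{1+\eta}{1-\eta}\,\E\Delta_m(\bar P)+\frac{80B^2}{n^2}.
\]
\end{proposition}

\begin{proof}
Fix $y$. Put $\chi_\lambda=1-e^{-\lambda g}\in(0,1)$ and $\theta=\eta/m$, so that $b\theta\ge1024/\eta$. Write $\E'$ for expectation given $\cD$.

\medskip\noindent\textbf{Step 1: a good event for each fixed $\lambda$.}
Take $J$ disjoint blocks of $b$ observations, with empirical measures $\hat Q_j$. Write $\chi=\chi_\lambda$ and $c_Q=Q(\chi^2h)/Q(\chi^2)$. Call block $j$ \emph{good for $Q$} if
\[
\frac{\|(\hat Q_j-Q)(\chi(h-c_Q))\|^2}{Q(\chi^2\|h-c_Q\|^2)}+\frac{|(\hat Q_j-Q)(\chi)|^2}{Q(\chi^2)}\le\frac8b,
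\]
with $0/0=0$. Given $Q$, the left side has mean at most $2/b$. So each block is good with probability at least $3/4$. Let $G_\lambda$ be the event that more than half of the blocks are good. Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\PP(G_\lambda^c\mid Q)\le e^{-J/8}\le n^{-5}.
\end{equation}
For every $c$ we have $Q(\chi^2\|h-c\|^2)=Q(\chi^2\|h-c_Q\|^2)+Q(\chi^2)\|c-c_Q\|^2$. By Cauchy--Schwarz, a good block therefore satisfies
\[
\|(\hat Q_j-Q)(\chi(h-c))\|^2\le\frac8b\,Q(\chi^2\|h-c\|^2)\qquad\text{for all }c .
\]
It also satisfies $|(\hat Q_j-Q)(\chi)|^2\le8Q(\chi)/b$.

If $G_\lambda$ holds for two laws $Q,Q'$ with the same data, then some block is good for both. Hence, for every $c$ and $v=\chi(h-c)$,
\begin{equation}\label{eq:replica}
\|Q(v)-Q'(v)\|^2\le\frac{16}b\big(Q(\|v\|^2)+Q'(\|v\|^2)\big),\qquad
\big|\sqrt{Q(\chi)}-\sqrt{Q'(\chi)}\big|\le\sqrt{8/b}.
\end{equation}

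\noindent\textbf{Step 2: choice of the cap.}
The quantity $\bar P(\chi_\lambda)$ increases from $0$ to $1$ with $\lambda$, and $\chi_{2\lambda}\le2\chi_\lambda$. Let $\hat\lambda$ be the largest integer power of $2$ with $\bar P(\chi_{\hat\lambda})\le\theta$. From now on $\chi=\chi_{\hat\lambda}$, $w=\chi/\hat\lambda\le g$ and $G=G_{\hat\lambda}$. Then
\begin{equation}\label{eq:level}
\theta/2<\bar P(\chi)\le\theta,\qquad 1/\hat\lambda\le2\bar P(g)/\theta .
\end{equation}
Put $D=V_g(\bar P)-V_w(\bar P)$. Since $(1-\theta)^{m-1}\ge1-\eta$, inequality \eqref{eq:gaplower} gives
\begin{equation}\label{eq:D}
D\le\Delta_m(\bar P;y)/(1-\eta).
\end{equation}
Let $\mu=\bar P(\chi h)/\bar P(\chi)$ and $v=\chi(h-\mu)$. Then $\bar P(v)=0$ and $\|v\|\le2B\chi$. Using $V_g(Q)\ge V_w(Q)$ and \eqref{eq:pyth},
\begin{equation}\label{eq:split}
V_g(\bar P)-\E'V_g(Q)\le D+\frac W{\hat\lambda},\qquad W:=V_\chi(\bar P)-\E'V_\chi(Q)=\E'\frac{\|Q(v)\|^2}{Q(\chi)} .
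\end{equation}

\noindent\textbf{Step 3: the capped problem.}
Let $\rho=\E'[Q(\chi)\one_{G^c}]$. We claim that
\begin{equation}\label{eq:W}
W\le\frac{256}{b\theta}\,\bar P(\|v\|^2)+20B^2\rho .
\end{equation}
If $\rho>\theta/4$, then $W\le V_\chi(\bar P)\le B^2\theta\le4B^2\rho$.

Now suppose $\rho\le\theta/4$, and let $p=\E'\one_G$. By \eqref{eq:level}, $\E'[Q(\chi)\one_G]>\theta/4$. So $p>0$, and some law $Q'$ satisfying $G$ has $Q'(\chi)\ge\theta/(4p)$. Since $8/b\le\theta/16$, the second inequality in \eqref{eq:replica} shows that
\[
Q(\chi)\ge\frac\theta{16p}\qquad\text{whenever $G$ holds for $Q$}.
\]
Next let $Q'$ be an independent posterior draw, with good event $G'$. Since $\bar P(v)=0$, we have $\|\E'[\one_GQ(v)]\|=\|\E'[\one_{G^c}Q(v)]\|\le2B\rho$. By the first inequality in \eqref{eq:replica},
\[
\E'\big[\one_G\|Q(v)\|^2\big]=\frac1{2p}\E'\big[\one_G\one_{G'}\|Q(v)-Q'(v)\|^2\big]+\frac1p\big\|\E'[\one_GQ(v)]\big\|^2
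\le\frac{16}b\bar P(\|v\|^2)+\frac{4B^2\rho^2}p .
\]
Multiply by $16p/\theta$ and use $\rho\le\theta/4$. The contribution of $G$ to $W$ is then at most $256\bar P(\|v\|^2)/(b\theta)+16B^2\rho$. The contribution of $G^c$ is at most $4B^2\rho$. This proves \eqref{eq:W}.

\medskip\noindent\textbf{Step 4: comparison with $D$.}
Write $\bar s=s_{\bar P}(y)$. By \eqref{eq:pyth},
\[
\hat\lambda D=\bar P\big((\hat\lambda g-\chi)\|h-\bar s\|^2\big)+\bar P(\chi)\|\mu-\bar s\|^2 .
\]
Also $\hat\lambda g=-\log(1-\chi)\ge\chi+\chi^2/2$. Therefore
\[
\bar P(\|v\|^2)\le2\bar P(\chi^2\|h-\bar s\|^2)+2\bar P(\chi)\|\mu-\bar s\|^2\le4\hat\lambda D .
\]
Combining this with \eqref{eq:D}, \eqref{eq:split}, \eqref{eq:W} and $1024/(b\theta)\le\eta$ gives
\begin{equation}\label{eq:pointwise}
V_g(\bar P)-\E'V_g(Q)\le\frac{1+\eta}{1-\eta}\Delta_m(\bar P;y)+20B^2\,\E'[Q(w)\one_{G^c}].
\end{equation}

\noindent\textbf{Step 5: the bad event.}
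If $\hat\lambda Q(g)<n^{-3}$, then \eqref{eq:level} and $\theta\ge1/n$ give
\[
Q(w)\le Q(g)<n^{-3}/\hat\lambda\le2n^{-2}\bar P(g).
\]
Otherwise we use $Q(w)\le1/\hat\lambda$, which gives
\[
Q(w)\one_{G^c}\le\sum_{\lambda\in2^{\mathbb Z}:\ \lambda\ge n^{-3}/Q(g)}\lambda^{-1}\one_{G_\lambda^c}.
\]
The range of this sum depends only on $Q$ and $y$. By \eqref{eq:hoeff}, its expectation given $Q$ is at most $2n^{-2}Q(g)$.

Both $Q(g)$ and $\bar P(g)$ integrate to one in $y$. Hence $\int\E[Q(w)\one_{G^c}]\rmd y\le4n^{-2}$. Take expectations in \eqref{eq:pointwise}, integrate in $y$, and use \eqref{eq:bayes}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Pi$ be a prior on $\cC$. Since $\cC$ is convex and compact, $\bar P\in\cC$ almost surely. Apply Proposition~\ref{prop:bayes} to $h^B$ with $\eta=\eps/16$, which is allowed when $c_0$ is small. Then apply \eqref{eq:trunc} to both $\cB$ and $\Delta_m$. As $(1+\eta)^3/(1-\eta)\le1+\eps$, we find that $\cB(\Pi)$ is at most the bound in the theorem.

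It remains to exchange the infimum and the supremum. We first check continuity. By Scheff\'e's lemma, $x\mapsto k(\cdot|x)$ is continuous into $L^1(\mathrm dy)$. Truncating $h$ continuously and using $\tau(B)\to0$ shows that $x\mapsto kh$ and $x\mapsto k\|h\|^2$ are also bounded and continuous into $L^1(\mathrm dy)$. So if $Q_j\to Q$ weakly, the functions $Q_j(g)$, $Q_j(gh)$ and $Q_j(g\|h\|^2)$ of $y$ converge in $L^1$. We have
\[
V_g(Q_j)=Q_j(g\|h\|^2)-\frac{\|Q_j(gh)\|^2}{Q_j(g)}\in\big[0,\,Q_j(g\|h\|^2)\big],
\]
so generalized dominated convergence gives $V(Q_j)\to V(Q)$.

Let $\mathcal S$ be the convex set of bounded continuous functions of $(\cD,y)$. For $\hat s\in\mathcal S$, the loss $\E\|h-\hat s\|^2$ is the integral of a bounded continuous function against $Q^{\otimes(n+1)}$. Thus $R(\hat s,Q)=\E\|h-\hat s\|^2-V(Q)$ is continuous in $Q$, and it is convex in $\hat s$.

Fan's minimax theorem \cite{fan} allows the exchange for a function that is concave and continuous on a compact convex set and convex in its other argument. Applied to the set of priors on $\cC$, it gives
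\[
\inf_{\hat s\in\mathcal S}\sup_{Q\in\cC}R(\hat s,Q)=\sup_\Pi\inf_{\hat s\in\mathcal S}\int R(\hat s,Q)\rmd\Pi(Q)=\sup_\Pi\cB(\Pi).
\]
The last equality holds because $\mathcal S$ is dense in $L^2$ of the law of $(\cD,Y)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{lemma}\label{lem:population}
For every $P$ and $N>n$, the law $\Pi$ of $\hat P_N$ satisfies $\cB(\Pi)\ge(1-n/N)\Delta_N(P)$.
\end{lemma}

\begin{proof}
The sample is obtained by drawing $n$ indices among the $N$ atoms. Reveal these indices, complete them to a set of exactly $n$ distinct indices, and reveal the corresponding atoms. This can only reduce the Bayes risk. The posterior mean then has the distribution of $P^*=\frac nN\hat P_n+(1-\frac nN)P$. Hence
\[
\cB(\Pi)\ge\Delta_N(P)-\big(V(P)-\E V(P^*)\big).
\]
Fix $y$, and put $f=P(g)$, $u=g(h-s_P(y))$ and $\phi(\lambda)=P(e^{-\lambda g})$. By \eqref{eq:pyth},
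\begin{align*}
V_g(P)-\E V_g(P^*)&=\frac1N\E\frac{\|\sum_{i\le n}u_i\|^2}{\sum_{i\le n}g_i+(N-n)f}\\
&=\frac nN\int_0^\infty e^{-\lambda(N-n)f}\Big[P(\|u\|^2e^{-\lambda g})\phi^{n-1}+(n-1)\|P(ue^{-\lambda g})\|^2\phi^{n-2}\Big]\rmd\lambda .
\end{align*}
With $n$ replaced by $N$, the same formula gives $\Delta_N(P;y)$. Since $e^{-\lambda f}\le\phi(\lambda)$ and $n-1\le N-1$, the last display is at most $\frac nN\Delta_N(P;y)$. Integrate in $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For support classes, the lemma is enough. In general, let $P\in\cC_M$ and $L=\eps^2NM/(6\log n)$. Let $P'$ be obtained from $P$ by moving the mass of $\{\Psi>L\}$ to $x_0$. Markov's inequality gives $\TV(P,P')\le M/L\le2\log n/(\eps n)$. The multiplicative Chernoff bound gives
\[
\PP\big(\hat P'_N(\Psi)>(1+\eps)M\big)\le e^{-\eps^2NM/(3L)}=n^{-2}.
\]
Let $\Pi'$ be the law of $\hat P_N'$, and let $\Pi$ be $\Pi'$ conditioned on $\cC_{(1+\eps)M}$.

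First use the target $h^B$. The Bayes rule for $\Pi$ is bounded by $B$, so using it under $\Pi'$ shows that $\cB(\Pi')\le\cB(\Pi)+4B^2n^{-2}$. Also $V$ is $4B^2$-Lipschitz in total variation. Coupling the two samples gives $\Delta_N(P')\ge\Delta_N(P)-8B^2\TV(P,P')$. By Lemma~\ref{lem:population},
\[
\cB(\Pi)\ge(1-\eps/4)\Delta_N(P)-CB^2\frac{\log n}{\eps n}.
\]
Return to $h$ by applying \eqref{eq:trunc} twice with $\eta=\eps/4$. This shows that $\cB(\Pi)$ is at least the asserted bound, with $\Delta_N(P)$ in place of $\Delta_N(\cC_M)$. Take the supremum over $P$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sampling} and Corollary~\ref{cor:spectrum}}

Write $V_t$ and $\cB_t$ for the Gaussian quantities at level $t$. For laws with finite second moment, de Bruijn's identity \cite{cover} reads
\[
\frac{\mathrm d}{\mathrm dt}H(p_t)=\frac12\|\nabla\log p_t\|^2_{L^2(p_t)}=\frac12\Big(\frac dt-V_t(P)\Big).
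\]
For a prior $\Pi$ with bounded second moments, the Bayes KL risk for estimating $q_t=Q*\varphi_t$ is $I_t=\E\,\KL(q_t\|\bar p_t)=\E H(\bar p_t)-\E H(q_t)$. Therefore
\begin{equation}\label{eq:debruijn}
I_{t_0}=I_T+\frac12\int_{t_0}^T\cB_t(\Pi)\rmd t,\qquad 0\le I_T\le\E\,\KL(q_T\|\varphi_T)\le\frac{\E\|X\|^2}{2T}.
\end{equation}
The same computation applies to $Q=\hat P_m$ with no data, and then $I_{t_0}=\cI_m(P)$.

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
Let $\Lambda=\log(T/t_0)$. Regard $(t,y)\in[t_0,T]\times\R^d$ as the observation, with
\[
k(t,y|x)=\frac{\varphi_t(y-x)}{t\Lambda},\qquad h(x,t,y)=\sqrt{\frac\Lambda{2t}}\,(x-y).
\]
Assumption~\ref{asm:noise} holds, and $B^2=4\Lambda(d+\log n)$ gives $\tau(B)\le\Lambda/n^2$. After rescaling the estimator by $\sqrt{\Lambda t/2}$, the risk of this problem is the expectation of the integral term in \eqref{eq:girsanov}. By \eqref{eq:debruijn}, its gap lies in $[\cI_m(P)-n^{-2},\,\cI_m(P)]$ for each $P\in\cC_M$ and each sample size $m$.

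The upper bound now follows from Theorem~\ref{thm:upper} and \eqref{eq:girsanov}. For the lower bound, take the prior constructed in the proof of Theorem~\ref{thm:lower} for this problem. By \eqref{eq:debruijn}, its Bayes KL risk is at least its Bayes risk in this problem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spectrum}]
Let $\hat f=\hat P_m*\varphi_{t_0}$ and $Y=X_1+\sqrt{t_0}Z$. By symmetry, $\cI_m(P)=\E L$, where $L=\log(\hat f(Y)/p_{t_0}(Y))$. Applying Jensen's inequality in $X_2,\dots,X_m$, as in \cite{hou}, gives $\E L\le\E\log(1+e^{\imath_P}/m)$.

In the other direction, $L\ge\imath_P-\log m$, and $\E L_-=\E\int\hat f\log_+(p_{t_0}/\hat f)\le1/e$. Thus
\[
\big|\cI_m(P)-\E(\imath_P-\log m)_+\big|\le\log2 .
\]
Insert this in Theorem~\ref{thm:sampling}, and use that $z\mapsto(\imath_P-z)_+$ is $1$-Lipschitz.
\end{proof}

\subsection{Auxiliary Lemmas for Section~\ref{sec:tails}}

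\begin{lemma}[Truncated Kernel Estimator]\label{lem:kernel}
Let $0\le k_0\le k$ and $\|h_0\|\le B$, and write $g_0=k_0(y|\cdot)$. Define $\hat s(y)=\hat P_n(g_0h_0)/\hat P_n(g_0)$, with $0/0=0$. For every $P$ and every measurable set $A$,
\[
\E\big[\|\hat s-s_P\|^2\one\{Y\in A\}\big]\le2\E\|h-h_0\|^2+8B^2\!\int\! P(g-g_0)\rmd y+\frac{64B^2}n\int_A\frac{P(g_0^2)}{P(g_0)}\rmd y .
\]
\end{lemma}

\begin{proof}
Replacing $h$ by $h_0$ costs the first term and a factor $2$, so assume $h=h_0$. Fix $y$, and let $f_0=P(g_0)$ and $\mu=P(g_0h)/f_0$. By \eqref{eq:pyth} and $V_g\ge V_{g_0}$,
\[
P(g)\|\hat s-s_P\|^2\le4B^2P(g-g_0)+f_0\|\hat s-\mu\|^2 .
\]
On $\{\hat P_n(g_0)\ge f_0/2\}$, the last term is at most $4\|\hat P_n(g_0(h-\mu))\|^2/f_0$. This has mean at most $16B^2P(g_0^2)/(nf_0)$. The complementary event has probability at most $4P(g_0^2)/(nf_0^2)$ by Chebyshev's inequality, and on it the last term is at most $4B^2f_0$. Add the two contributions and integrate in $y$.
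\end{proof}

Suppose that $k_0=k\one\{x\in E\}$ for a set $E$. Applying Jensen's inequality to $1/P(g_0)$, after normalizing $P$ on $E$, gives the first of the following bounds. The second is immediate.
\begin{equation}\label{eq:chi}
\int\frac{P(g_0^2)}{P(g_0)}\rmd y\le\min\Big\{\sup_{x,x'\in E}\int\frac{k(y|x)^2}{k(y|x')}\rmd y,\ \int\sup_{x\in E}k(y|x)\rmd y\Big\}.
\end{equation}
The first bound appears in \cite{goldfeld}, and the Gaussian envelope used below also appears in \cite{luo}.

\begin{lemma}\label{lem:tailupper}
For Gaussian noise and every $r>0$, there are estimators of at most linear growth in $y$ that satisfy, respectively, for all $P$,
\begin{align}
t^2R(\hat s,P)&\le C\Big(\E\big[\|X\|^2\one\{\|X\|>r\}\big]+r^2e^{\sC_t(5r)}/n\Big),\label{eq:up1}\\
tR(\hat s,P)&\le C(d+\log n)\Big(P(\|X\|>r)+e^{\sC_t(5r)}/n\Big).\label{eq:up2}
\end{align}
\end{lemma}

\begin{proof}
By scaling, take $t=1$. Let $E$ be the ball of radius $r$, and put $\rho=r^2/d$. The first bound in \eqref{eq:chi} is $e^{4r^2}$. For $x\in E$ we have $\varphi_1(y-x)\le(1+\rho)^{d/2}e^{d/2}\varphi_{1+\rho}(y)$, so the second is at most $(e(1+\rho))^{d/2}$.

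If $25\rho\le4$, then $4r^2\le\sC_1(5r)$. Otherwise $e(1+\rho)\le1+25\rho$. In both cases, \eqref{eq:chi} is at most $e^{\sC_1(5r)}$.

For \eqref{eq:up2}, apply Lemma~\ref{lem:kernel} with $h_0=h^B$ and $B$ as in \eqref{eq:B}. For \eqref{eq:up1}, apply it to the target $x$ with $h_0=x\one\{x\in E\}$, and subtract $y$ from the resulting estimator.
\end{proof}

For lower bounds, write $\mmse=t^2V$, the minimal mean squared error of estimating $X$ from $Y$. Let $\nu$ be a law on $\R^\ell$ with a density and with average coordinate variance at most $v$, and let $f=\nu*\varphi_t$. We use two facts:
\begin{align}
\mmse(\nu)&\ge\ell\,\frac{e^{2H(\nu)/\ell}}{2\pi e}\,\frac t{v+t},\label{eq:slb}\\
\E\,\mmse(\hat\nu_N)&\le\E\Big[\|Y-X\|^2\min\Big\{1,\frac{Nf(Y)}{\varphi_t(Y-X)}\Big\}\Big].\label{eq:dec}
\end{align}
The second is \eqref{eq:decode}. The first follows from $H(X|Y)=H(\nu)+H(\sqrt tZ)-H(Y)$, by applying the Gaussian maximum entropy bound to $H(X|Y)$ and to $H(Y)$.

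\begin{lemma}\label{lem:taillower}
There is a universal constant $K_0$ with the following property. Let $K\ge K_0$, $r\ge1$ and $\kappa\in(0,1]$, and suppose $n\kappa\le e^{\sC_1(r)}$. Then there is a prior $\Pi$ on laws $(1-\kappa)\delta_0+\kappa Q'$, with $Q'$ supported in the ball of radius $2Kr$, such that
\[
\cB_t(\Pi)\ge\frac\kappa{32}\min\{r^2,d\}-K^2r^2e^{-K^2r^2/16}\qquad\text{for all }t\in[1,2].
\]
\end{lemma}

\begin{proof}
Put $\ell=\min\{d,\lfloor r^2\rfloor\}\ge\frac12\min\{r^2,d\}$ and $L=Kr/\sqrt\ell\ge K$. Let $\nu$ be uniform on the cube $Kre_1+[0,L]^\ell\times\{0\}^{d-\ell}$. Let $N'=\lceil2e^{\sC_1(r)}\rceil$ and $Q'=\hat\nu_{N'}$.

If $\ell=d$, then $e^{\sC_1(r)}\le(2r^2/d)^{d/2}$. Otherwise $\sC_1(r)\le r^2/2\le\ell$. In both cases $N'L^{-\ell}\le3(e/K)^\ell$.

Only the first $\ell$ coordinates matter for denoising $\nu$. Since $12/(2\pi e)>2/3$, inequality \eqref{eq:slb} gives $\mmse(\nu)\ge2\ell/3$ for large $K_0$. In \eqref{eq:dec}, use $f\le L^{-\ell}$ and $\min\{1,z\}\le\sqrt z$. For large $K_0$ this gives
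\[
\E\,\mmse(Q')\le\sqrt{N'L^{-\ell}}\int_{\R^\ell}\|z\|^2\sqrt{\varphi_t(z)}\rmd z=\sqrt{N'L^{-\ell}}\;2\ell t\,(8\pi t)^{\ell/4}\le\frac\ell{12}.
\]
To denoise $Q=(1-\kappa)\delta_0+\kappa Q'$, output $0$ when $y_1<Kr/2$, and use the Bayes denoiser of $Q'$ otherwise. The wrong component is chosen with probability at most $e^{-K^2r^2/16}$, at a cost of at most $4K^2r^2$. Hence
\[
\E\,\mmse(Q)\le\kappa\ell/12+4K^2r^2e^{-K^2r^2/16}.
\]
Now reveal the sampled atoms of $Q'$ and their indices. Their number $j$ has mean at most $n\kappa\le N'/2$. The posterior mean dominates the measure $\kappa(1-j/N')\nu$. By superadditivity, its $\mmse$ has mean at least $\kappa\ell/3$. Subtract the two bounds, as in \eqref{eq:bayes}, and divide by $t^2\le4$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:poly} and~\ref{thm:exp}}

The quantities $t\cR_n$ and $\cK_n$ are invariant under rescaling space. So we take $t=1$, and then $\sigma\ge1$.

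\begin{proof}[Proof of Theorem~\ref{thm:poly}]
\emph{Upper bound in (i).} If $r_n=\sigma$, one of the estimators $0$ and $-y$ has risk at most $\min\{d,\sigma^2\}=\psi_n$. Otherwise $e^{\sC_1(r_n)}/n=(\sigma/r_n)^a$. Apply Lemma~\ref{lem:tailupper} with $r=r_n/5$, together with
\[
P(\|X\|>r)\le(\sigma/r)^a,\qquad\E\big[\|X\|^2\one\{\|X\|>r\}\big]\le\sigma^ar^{2-a}.
\]
This gives $\cR_n\le C_a\min\{r_n^2,d+\log n\}(\sigma/r_n)^a$.

\emph{Upper bound in (ii).} Take $r^2=(\log n)/25$, so that $e^{\sC_{t'}(5r)}\le\sqrt n$ for all $t'\ge1$. By \eqref{eq:up1}, the risk at level $t'$ is at most $C_a\,t'^{-2}\sigma^a(\log n)^{1-a/2}$. Taking $t'=1$ bounds $\cR_n$. Integrating in \eqref{eq:girsanov} and letting $T\to\infty$ bounds $\cK_n$.

\emph{Lower bounds.} For (i), take $r=r_n$. For (ii), take $r^2=7\log n$. In that case $r\ge\sigma$, and $d\ge\log n$ implies $\sC_1(r)\ge\frac12\log n\log8\ge\log n$.

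In both cases, Lemma~\ref{lem:taillower} applies with $\kappa=(\sigma/(4Kr))^a$, and its prior is supported on $\cP_a(\sigma/2)$. Choose $K=K(a)$ so that $z^2e^{-z^2/16}\le(4z)^{-a}/64$ for all $z\ge K$. Then
\[
\cB_{t'}(\Pi)\ge\frac\kappa{64}\min\{r^2,d\}\qquad\text{for all }t'\in[1,2].
\]
Taking $t'=1$ gives the bounds on $\cR_n$, and \eqref{eq:debruijn} gives the bound on $\cK_n$.

\emph{Smooth targets.} For small $c_a$, Minkowski's inequality shows that $Q*\varphi_\delta\in\cP_a(\sigma)$ whenever $Q\in\cP_a(\sigma/2)$. A sample from $Q*\varphi_\delta$ can be simulated from a sample from $Q$. Its score at level $1$ is the score of $Q$ at level $1+\delta\in[1,2]$. So the same lower bound applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Here $\sigma=1$. Take $r^2=(\log n)/25$ in \eqref{eq:up1}. For large $r$, we have $\E[\|X\|^2\one\{\|X\|>r\}]\le2r^2e^{-r^\gamma}$. Thus $\cR_n\le Cr^2(e^{-r^\gamma}+n^{-1/2})$, which gives both upper bounds.

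For the lower bound, apply Lemma~\ref{lem:taillower} with $K=K_0$, $r^2=7\log n$ and $\kappa=\exp(-(2Kr)^\gamma)$. The prior is supported on $\mathcal E_\gamma(1)$. Since $\gamma<2$, the negative term in the lemma is negligible for large $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\noindent\textbf{Upper bounds.}
Fix a small $\eta>0$. Put $u=t(e^{2\alpha-2\eta}-1)>0$ and $A=\{y:\|y\|^2\le d(t+u)\}$.

On $A$, use the estimator of Lemma~\ref{lem:kernel} with $h_0=h^B$, with $B$ from \eqref{eq:B}, and with $k_0=k\one\{\|y-x\|^2\ge(1-\eta)dt\}$. Then $\int P(g-g_0)\rmd y=\PP(\|Z\|^2<(1-\eta)d)\to0$. The volume of $A$ is at most $(2\pi e(t+u))^{d/2}$, so
\[
\int_A\frac{P(g_0^2)}{P(g_0)}\rmd y\le|A|\sup k_0\le\big((1+u/t)e^\eta\big)^{d/2}=e^{(\alpha-\eta/2)d}=o(n).
\]
Since $B^2=O(d/t)$, the risk on $A$ is $o(d)$, uniformly in $P$.

On $A^c$, use the James--Stein type rule $\hat s(y)=-dy/\|y\|^2$. The risk there is at most $\E[\|h-\hat s\|^2\one\{Y\notin A\}]$. Condition on $X=x$ and put $v=\|x\|^2/d$. Uniformly in $x$,
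\[
\frac{\|Y\|^2}{d(t+v)}=1+o_\PP(1),\qquad
\frac td\|h-\hat s\|^2=\frac{\|Z\|^2}d-\frac{2\sqrt t\langle Z,Y\rangle-dt}{\|Y\|^2}=\frac v{t+v}+o_\PP(1).
\]
On $A^c$, the last quantity is bounded by $2\|Z\|^2/d+2$, which is uniformly integrable. For any $u'<u$, we also have $\PP(Y\notin A\mid X=x)\to0$ uniformly over $v\le u'$. The function $v\mapsto\frac v{t+v}\one\{v>u'\}$ is nondecreasing, so stochastic domination gives
\[
\limsup\ \frac td\sup_{P\in\mathcal T_d(U)}R(\hat s,P)\le\E\Big[\frac U{U+t}\one\{U\ge u\}\Big].
\]
Letting $\eta\to0$ proves the upper bound for $\cR_n$.

For $\cK_n$, use this estimator at every level in $[t_0,T]$. It is bounded, and $\frac tdR(\hat s,P)$ is bounded uniformly in $d$, $P$ and $t$. Apply \eqref{eq:girsanov} and the reverse Fatou lemma, then let $T\to\infty$ and $\eta\to0$. The result follows from
\begin{equation}\label{eq:integral}
\frac12\int_{t_0}^\infty\frac U{t(U+t)}\one\{U>t(e^{2\alpha}-1)\}\rmd t=\Big(\frac12\log\Big(1+\frac U{t_0}\Big)-\alpha\Big)_+ .
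\end{equation}

\noindent\textbf{Lower bounds.}
Fix a grid $0=u_0<u_1<\dots<u_J$. Let $U'$ be the largest grid point strictly below $U$, with $U'=0$ if $U=0$. Put $\kappa_j=\PP(U'=u_j)$. Let $\nu_j$ be uniform on the ball of radius $\sqrt{du_j}$, and let $N'=dn$. Our prior $\Pi$ is the law of
\[
Q=\kappa_0\delta_0+\sum_{j\ge1}\kappa_j\hat\nu_{j,N'}\in\mathcal T_d(U),
\]
where the empirical measures are independent.

On component $j$ we have $\|Y\|^2/d\to t+u_j$ in probability. So the component can be identified from $Y$ with error probability $o(1)$, and an error costs at most $4du_J$. Therefore
\[
\E\,\mmse(Q)\le\sum_{j\ge1}\kappa_j\E\,\mmse(\hat\nu_{j,N'})+o(d).
\]
After the sampled atoms are revealed, the posterior mean dominates $(1-1/d)\sum_{j\ge1}\kappa_j\nu_j$. By superadditivity and \eqref{eq:bayes},
\[
t^2\cB_t(\Pi)\ge\sum_{j\ge1}\kappa_j\big[\mmse(\nu_j)-\E\,\mmse(\hat\nu_{j,N'})\big]-o(d).
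\]
Every bracket is nonnegative.

By Stirling's formula, the support of $\nu_j$ has volume $(2\pi eu_j)^{d/2}e^{-o(d)}$. So \eqref{eq:slb} gives $\mmse(\nu_j)\ge d\,tu_j/(t+u_j)-o(d)$. The same volume estimate shows that the density of $\nu_j$ is at most $e^{o(d)}\varphi_{u_j}$. Hence $\nu_j*\varphi_t\le e^{o(d)}\varphi_{u_j+t}$.

If $u_j>u_*$, then for $X\sim\nu_j$, in probability,
\[
\frac1d\log\frac{\varphi_t(Y-X)}{\varphi_{u_j+t}(Y)}\longrightarrow\frac12\log\Big(1+\frac{u_j}t\Big)>\alpha=\lim\frac{\log N'}d .
\]
So \eqref{eq:dec} and uniform integrability give $\E\,\mmse(\hat\nu_{j,N'})=o(d)$. We conclude that
\[
\liminf\ \frac td\,\cB_t(\Pi)\ge\E\Big[\frac{U'}{U'+t}\one\{U'>u_*\}\Big].
\]
The prior does not depend on $t$. Hence \eqref{eq:debruijn}, Fatou's lemma and \eqref{eq:integral} give the corresponding bound for $\cK_n$, with $U'$ in place of $U$. Finally, refine and extend the grid so that $U'\uparrow U$, and apply monotone convergence. \qed

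\subsection{Proof of Proposition~\ref{prop:remedy}}

Write $\omega(x)=1+\|x\|^2/\sigma^2$. Then $\|h\|\le\|Z\|/\sqrt t$, so \eqref{eq:B} still holds. Apply Lemma~\ref{lem:kernel} with $h_0=h^B$ and $k_0=k\one\{\|x\|\le\sigma n^{1/a}\}$. The discarded mass is at most $1/n$.

Split the retained ball into at most $C_a\sqrt d\log n$ shells, on each of which $\omega$ varies by a factor of at most $1+1/(2\sqrt d)$. The ratio $P(g_0^2)/P(g_0)$ is at most the sum of the corresponding ratios over the shells.

Let $x,x'$ lie in one shell, and put $\vartheta=\omega(x)/\omega(x')$. Then $|1-\vartheta|\le1/(2\sqrt d)$ and $\|x-x'\|^2\le5\sigma^2\omega(x')$. A Gaussian integral gives
\[
\int\frac{k(y|x)^2}{k(y|x')}\rmd y=\big(1-(1-\vartheta)^2\big)^{-d/2}\exp\Big(\frac{\|x-x'\|^2}{t\,\omega(x')(2-\vartheta)}\Big)\le2e^{10\sigma^2/t}.
\]
Apply \eqref{eq:chi} on each shell and sum the bounds. \qed

\end{document}
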